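\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\hp}{hp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\aGW}{\alpha_{\mathrm{GW}}}

\begin{document}
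\title[Rank of hyperbolic formulations of Max-Cut]{Hyperbolic Formulations of Max-Cut in Matrix Variables Need Superpolynomial Rank to Beat the Goemans--Williamson Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai and Lim write Max-Cut as a rank-constrained hyperbolic program in several ways, and obtain SDP and SOCP relaxations by removing the rank constraint. We ask whether another hyperbolic polynomial gives a better relaxation. We require the feasible set to be independent of the graph, but we do not require the polynomial to be determinantal or efficiently computable. For formulations in the matrix variables $(x,xx^T)$ on $n$ vertices, fixed $\delta>0$, and large $n$, we show (i) that the ratio $\aGW+\delta$, where $\aGW=0.878\ldots$ is the Goemans--Williamson constant, needs superpolynomial rank, whereas rank one already gives $\aGW$, and (ii) that the ratio $16/17+\delta$ needs rank $\exp(n^{\Omega(1)})$. With arbitrary auxiliary variables, we show (iii) that the ratio $\aGW+\delta$ needs a hyperbolic polynomial of degree at least $n^{2-o(1)}$. These bounds are unconditional. They come from one theorem, which compares an arbitrary hyperbolicity cone containing the cut matrices with the SDP relaxation strengthened by local constraints.
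\end{abstract}

\maketitle

\section{Introduction}
In this paper, we prove limits on the quality of the convex relaxations that come from rank-constrained hyperbolic programming (HP). Dai and Lim \cite{DL} introduced this class of problems, in which the rank of a point is its number of nonzero eigenvalues with respect to a hyperbolic polynomial. Their main example is Max-Cut. It is a semidefinite program (SDP) with rank bound one, and it is also a second order cone program (SOCP) with rank bound about $n^2/2$, where $n$ is the number of vertices. Removing the rank constraint turns each formulation into a convex relaxation. The first one attains the Goemans--Williamson ratio $\aGW=0.878\ldots$ \cite{GW}.

These examples use only determinants and products of Lorentz forms. The framework allows any hyperbolic polynomial, and one of degree $n$ in $\binom n2$ variables has exponentially many coefficients. One may therefore hope that a better choice improves the ratio.

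We show that it does not, as long as the rank bound is polynomial and the formulation is \emph{in matrix variables}, meaning that a cut $x\in\{\pm1\}^n$ is encoded by an affine function of $(x,xx^T)$. Throughout, only the objective may depend on the graph. For fixed $\kappa$ and $\delta>0$ and large $n$, every such formulation with rank bound $n^\kappa$ has ratio at most $\aGW+\delta$ (Theorem~\ref{thm:gw}). Thus the rank-one SDP formulation is asymptotically optimal in this class. Even a rank bound of $\exp(n^c)$, for a suitable $c=c(\delta)>0$, leaves the ratio at most $16/17+\delta$ (Theorem~\ref{thm:exp}).

Some restriction on the encoding is needed, since a rank-one formulation with one variable for each cut has an exact relaxation. For arbitrary encodings we bound the degree of the polynomial instead. For fixed $\eta,\delta>0$ and large $n$, degree $n^{2-\eta}$ again gives ratio at most $\aGW+\delta$, whatever the number of variables (Theorem~\ref{thm:lift}).

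All three results rest on Theorem~\ref{thm:main}. Let $Y$ be a fixed correlation matrix whose principal submatrices of order $\ell$ are all averages of cut matrices. Consider any hyperbolicity cone of degree at most $n^\kappa$ that contains the $n\times n$ cut matrices. If $\ell$ is large in terms of $\kappa$ and the desired accuracy, and $n$ is large, then this cone contains a matrix with a principal submatrix close to $Y$. Integrality gaps for the SDP with local constraints therefore carry over to all these cones.

\subsection{Further related works}
The closest results concern LP and SDP. Chan, Lee, Raghavendra, and Steurer \cite{CLRS} showed that polynomial-size LP relaxations of constraint satisfaction problems are no stronger than constantly many Sherali--Adams rounds. Lee, Raghavendra, and Steurer \cite{LRS} proved the analogue for SDP and the sum-of-squares hierarchy, and Kothari and Lin \cite{KL} recently obtained nearly exponential SDP lower bounds for approximating such problems. Exact SOCP descriptions of the cut polytope are treated in \cite{FP}. These works allow arbitrary auxiliary variables, and in that respect they go further than Theorems~\ref{thm:gw} and~\ref{thm:exp}. We take from \cite{CLRS,LRS} the idea of planting a small hard instance on a random set of vertices. As there, the remaining vertices are isolated.

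Lower bounds for SDP do not transfer to HP. Spectrahedral descriptions of hyperbolicity cones can be exponentially large \cite{RRSW}, and a recent preprint constructs hyperbolicity cones with no semidefinite lift at all \cite{OAlift}. Saunderson \cite{Sau} gave obstructions to hyperbolic lifts through chains of faces, but these concern exact descriptions. Hardness of approximation is known above $16/17$ \cite{Has,TSSW} and has been announced above $\aGW$ \cite{OAcut}. It does not imply our results, because our relaxations need not be solvable in polynomial time.

The integrality gap that we use at $\aGW$ is due to Khot and Saket \cite{KS} and Raghavendra and Steurer \cite{RS}. Our contribution is the passage from their particular relaxations to general hyperbolic ones.

\section{Rank-Constrained Formulations of Max-Cut}
In this section, we define formulations, give examples, and reduce the question to cones in a space of matrices.

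Logarithms are natural and $[n]=\{1,\dots,n\}$. Let $\V_n$ be the space of real symmetric $n\times n$ matrices with constant diagonal, and $\cE_n$ the set of positive semidefinite ones with unit diagonal. Let $\CUT_n$ be the convex hull of the \emph{cut matrices} $xx^T$, $x\in\{\pm1\}^n$, and $\cK_n$ the convex cone they generate. A weighted graph is a nonzero vector $w=(w_{ij})_{i<j}\geq0$, with total weight $W$. We put
\[
\cut_w(X)=\frac12\sum_{i<j}w_{ij}(1-X_{ij}),\qquad \mc(w)=\max_{x\in\{\pm1\}^n}\cut_w(xx^T)\geq\frac W2 .
\]

\begin{definition}
A real homogeneous polynomial $p$ on $\R^N$ is \emph{hyperbolic} in direction $e$ if $p(e)\neq0$ and $\lambda\mapsto p(z-\lambda e)$ is real-rooted for all $z\in\R^N$. Its roots $\lambda_1(z)\geq\lambda_2(z)\geq\cdots$ are the \emph{eigenvalues} of $z$, and $\rank(z)$ counts the nonzero ones. The \emph{cone} $\Lambda_+$ of $p$ consists of the points with no negative eigenvalue. We allow $p$ to be a nonzero constant, in which case $\Lambda_+=\R^N$.
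\end{definition}

The $j$th elementary symmetric function of the eigenvalues, and their $j$th power sum, are homogeneous polynomials of degree $j$ in $z$. We use three further standard facts.
\begin{enumerate}
\item[(H1)] $\Lambda_+$ is a closed convex cone with $e$ in its interior, and $p$ is hyperbolic in the direction of every interior point \cite{Gar,Ren}. Hence $p(u+\ii v)\neq0$ if $u,v$ are real and one of them is interior to $\Lambda_+$.
\item[(H2)] $\lambda_j(z+u)\geq\lambda_j(z)$ for all $j$, all real $z$, and all $u\in\Lambda_+$ \cite{Gar,HL}.
\item[(H3)] $\rank(u+v)\leq\rank(u)+\rank(v)$ for $u,v\in\Lambda_+$ \cite{Bra}.
\end{enumerate}

\begin{definition}
A \emph{formulation} of Max-Cut on $n$ vertices with rank bound $r$ is a family of problems
\begin{equation}\label{eq:form}
\begin{split}
\underset{z\in\R^N}{\textrm{maximize}}\hspace{2mm}& c_w(z)\\
\textrm{subject to}\hspace{2mm}& z\in\cA\cap\Lambda_+;\\
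&\rank(z)\leq r,
\end{split}
\end{equation}
one for each weighted graph $w$, together with an encoding $\varphi:\{\pm1\}^n\to\R^N$. Here $\Lambda_+$ is the cone of a hyperbolic polynomial $p$, $\cA$ is an affine subspace, and $c_w$ is an affine function. Only $c_w$ depends on $w$. We require that every $\varphi(x)$ be feasible and that $c_w(\varphi(x))=\cut_w(xx^T)$. The formulation is \emph{in matrix variables} if $\varphi(x)$ is an affine function of $(x,xx^T)$. Its \emph{ratio} is
\[
\inf_w\frac{\mc(w)}{\hp(w)},\qquad\text{where}\quad \hp(w)=\sup\{c_w(z):z\in\cA\cap\Lambda_+\}.
\]
\end{definition}

We do not require the optimal value of \eqref{eq:form} to equal $\mc(w)$. This only enlarges the class to which our lower bounds apply.

\subsection{Examples of formulations}

\begin{example}
Taking $p=\det$, $\varphi(x)=xx^T$, and $\cA=\{X:X_{ii}=1\text{ for all }i\}$ gives the SDP formulation. It has $r=1$ and ratio at least $\aGW$ \cite{GW}. The SOCP construction of \cite{DL} has variables $(x,X)$ and $1+n(n+1)/2$ constraints of the form
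\[
\big\lVert\big(\tr(VV^TX)-1,\;2V^Tx\big)\big\rVert_2\leq\tr(VV^TX)+1 .
\]
Each contributes one to the rank when $X=xx^T$. If we keep $\cut_w(X)$ as the objective, instead of moving it into a constraint, this is a formulation in matrix variables with $r=1+n(n+1)/2$.
\end{example}

\begin{example}
For $\ell\geq2$, let $\cE_{n,\ell}$ be the set of $Y\in\cE_n$ such that the principal submatrix $Y_S$ lies in $\CUT_{|S|}$ whenever $1\leq|S|\leq\ell$. Multiply $\det X$ by the linear forms on $\V_n$ that define the facets of $\cK_\ell$ on each set of $\ell$ vertices. For fixed $\ell$, this gives a formulation in matrix variables with $r=O(n^\ell)$ whose relaxation is $\cE_{n,\ell}$.
\end{example}

\begin{example}
Take one variable $z_x$ for each $x\in\{\pm1\}^n$, with $p=\prod_xz_x$ and $\cA=\{z:\sum_xz_x=1\}$, and encode cuts by standard basis vectors. This formulation has rank bound one and ratio one. It is not in matrix variables for $n\geq3$, and its degree is $2^n$.
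\end{example}

\subsection{From rank to degree}
We write $A^\circ$ for the matrix $A$ with its diagonal replaced by zeros.

\begin{lemma}\label{lem:cut}
\leavevmode
\begin{enumerate}
\item[(a)] If $u$ is a random vector in $[-1,1]^n$, then $I+\E(uu^T)^\circ\in\CUT_n$.
\item[(b)] Every cut matrix belongs to a list of fewer than $2n$ cut matrices whose average is $I$. Hence $2nI-X\in\cK_n$ for all $X\in\CUT_n$.
\item[(c)] Let $A$ be symmetric with zero diagonal, entries in $[-1,1]$, and at most $\Delta$ nonzero entries in each row, where $\Delta\geq1$ is an integer. Then $2\Delta I+A\in\cK_n$. In particular, $I$ is interior to $\cK_n$ in $\V_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $u$, choose independent signs $x_i$ with means $u_i$.

(b) Take $n$ columns of a Hadamard matrix whose order is a power of two in $[n,2n)$. The matrices $xx^T$, with $x$ ranging over the rows, average to $I$. By changing the signs of columns we can prescribe the first row.

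(c) Greedy edge coloring writes $A=A_1+\dots+A_{2\Delta}$, where each $A_j$ is the restriction of $A$ to a matching. Choose unbiased signs that have the correlations $A_j$ on matched pairs and are otherwise independent. This shows that $I+A_j\in\CUT_n$.
\end{proof}

The next lemma is a version of the known fact that faces of hyperbolicity cones are hyperbolicity cones \cite{LRSa,Ren}. We include a proof to keep track of the degree.

\begin{lemma}\label{lem:restrict}
Let $p$ be hyperbolic on $\R^N$ in direction $e$. Let $L:E\to\R^N$ be linear, where $E$ is finite-dimensional, and let $v$ be an interior point of $L^{-1}(\Lambda_+)$. Then $L^{-1}(\Lambda_+)$ is the cone of a polynomial of degree $d=\rank(Lv)$ that is hyperbolic in direction $v$.
\end{lemma}

\begin{proof}
Let $q_j(z)$ be the $j$th elementary symmetric function of the eigenvalues of $Lz$. For $z$ near $v$, both $Lz$ and $L(2v-z)$ lie in $\Lambda_+$, so $\rank(Lz)\leq d$ by (H2). Thus $q_j$ vanishes identically for $j>d$. Put $q=q_d$. Then $\rank(Lz)\leq d$ for every $z$, with equality if and only if $q(z)\neq0$. In particular, $q(v)\neq0$.

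Fix $z\in E$. For $\theta>0$, the polynomial
\[
s\longmapsto\frac{p\big(L(z+sv)+\ii\theta e\big)}{p(e)(\ii\theta)^{\deg p-d}}=\sum_{j=0}^d(\ii\theta)^{d-j}q_j(z+sv)
\]
has no zero with $\im s>0$, by (H1). By Hurwitz's theorem, the same holds for its limit $q(z+sv)$ as $\theta\to0$. So $q$ is hyperbolic in direction $v$.

If $Lz\in\Lambda_+$, then (H2) shows that $L(z+sv)$ has $d$ positive eigenvalues for all $s>0$. So $q(z+sv)\neq0$ for $s>0$, which says that $z$ is in the cone of $q$. Conversely, if $z$ is in the cone of $q$, then $L(z+sv)$ has rank exactly $d$ for all $s>0$. By continuity, its number of negative eigenvalues is constant for $s>0$. This number is zero for large $s$, and letting $s\to0$ gives $Lz\in\Lambda_+$.
\end{proof}

\begin{definition}
A \emph{relaxation cone} of degree at most $d$ is a subset of $\V_n$ that contains $\CUT_n$ and is the cone of a polynomial of degree at most $d$, hyperbolic in direction $I$.
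\end{definition}

\begin{corollary}\label{cor:degree}
For every formulation in matrix variables with rank bound $r$, there is a relaxation cone $\Lambda\subseteq\V_n$ of degree at most $4nr$ such that $\hp(w)\geq\cut_w(Z)$ for all $w$ and all $Z\in\Lambda\cap\cE_n$.
\end{corollary}

\begin{proof}
There is a linear map $L$ on $\V_n$ with $L(xx^T)=(\varphi(x)+\varphi(-x))/2$. Let $\Lambda=L^{-1}(\Lambda_+)\supseteq\cK_n$. By Lemma~\ref{lem:cut}(b) and (H3), $\rank(L(I))\leq4nr$. By Lemma~\ref{lem:cut}(c), Lemma~\ref{lem:restrict} applies with $v=I$. Every $Z\in\cE_n$ is an affine combination of cut matrices, so $L(Z)\in\cA$ and $c_w(L(Z))=\cut_w(Z)$.
\end{proof}

\section{Hyperbolic Constraints and Local Constraints}
In this section, we show that a relaxation cone of small degree cannot exclude a neighborhood of a point of $\cE_{m,\ell}$ on more than a small fraction of the $m$-tuples of vertices. Afterwards, we give examples showing the role of the assumptions.

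\subsection{The comparison theorem}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1/2]$ there is a constant $C$ with the following property. Let $2\leq\ell<m$ and $Y\in\cE_{m,\ell}$. Let $\Delta$ be the smaller of $\ell$ and the largest number of nonzero entries in a row of $Y$. Suppose that $d\geq1$ and
\begin{equation}\label{eq:hyp}
C\sqrt\Delta\,(\log\ell)\Big(\ell\log\frac{3m}{\ell}+\log d\Big)\leq\ell\log n .
\end{equation}
Let $\Lambda\subseteq\V_n$ be a relaxation cone of degree at most $d$. Then, for at least a $1-n^{-1/4}$ fraction of the tuples $(i_1,\dots,i_m)$ of distinct elements of $[n]$, there is $Z\in\Lambda\cap\cE_n$ such that
\[
|Z_{i_ai_b}-Y_{ab}|\leq4\epsilon\qquad\text{for all }a,b\in[m].
\]
\end{theorem}

Here is an outline of the argument. View $Y$ as a Gram matrix. We give its vectors to $m$ random vertices, and give short random multiples of the same vectors to all other vertices. We detect negative eigenvalues through a sum $F=\sum_jf(\lambda_j)$, where $f$ is at most one on $[0,\infty)$ and very large below $-\epsilon$. If only $\ell$ of the $m$ long vectors are present, the matrix lies in $\CUT_n$ and $F\leq d$. It thus suffices to bound the mixed differences of $F$ of order $\ell+1$.

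The eigenvalues are $O(n)$ by Lemma~\ref{lem:cut}(b). Chebyshev approximation therefore replaces $F$ by a polynomial of degree much smaller than $n$, and a random set of $\ell+1$ variables rarely occurs in a term of such a polynomial. This makes the mixed differences tiny while the $\ell+1$ vectors are short. Finally, (H1) gives a complex disc free of poles, which lets us extrapolate from short vectors to long ones. For $d=n^\kappa$, fixed $m$, and large $n$, we gain a factor $n^{\Omega(\ell)}$ and the extrapolation costs $n^{O(\kappa\sqrt\ell\log\ell)}$.

We first modify $Y$ so that long and short vectors can be realized by cuts simultaneously.

\begin{lemma}\label{lem:trunc}
For every $\epsilon\in(0,1/2]$ there is $B\geq1$ such that the following holds with $\rho=\sqrt{\epsilon/\ell}/(3B)$. For every $Y\in\cE_{m,\ell}$ there is a symmetric matrix $G$ such that:
\begin{enumerate}
\item[(a)] $|G_{ab}|\leq1$ and $|G_{ab}-Y_{ab}|\leq3\epsilon$ for all $a,b$, and $G_{ab}=0$ whenever $Y_{ab}=0$;
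\item[(b)] $G=\E gg^T$ for a random vector $g\in[-B,B]^m$;
\item[(c)] for each $S\subseteq[m]$ with $1\leq|S|\leq\ell$, we have $G=\E g'g'^T$ for a random vector $g'\in[-1/\rho,1/\rho]^m$ with $|g'_a|\leq1$ for all $a\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ be a centered Gaussian vector with covariance $Y$, and let $\psi(s)=\max(-B,\min(B,s))$. Let $c_j$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Then $c_0=0$, $\sum_jc_j^2\leq1$, and $c_1=\Pr(|\zeta_1|\leq B)$ by integration by parts. Choose $B\geq1$ with $c_1^2\geq1-\epsilon$. By the Hermite expansion \cite[Chapter 11]{OD},
\[
G'_{ab}:=\E\,\psi(\zeta_a)\psi(\zeta_b)=\sum_{j\geq1}c_j^2Y_{ab}^{\,j},
\]
so $|G'_{ab}-Y_{ab}|\leq2\epsilon$. The matrix $G=(1-\epsilon)G'+\epsilon I$ satisfies (a). For (b), let $g$ be $(\psi(\zeta_a))_a$ with probability $1-\epsilon$, and a uniform sign vector otherwise.

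For (c), note that $\CUT_{|S|}$ is closed under entrywise products. So $G_S$ is a nonnegative combination of cut matrices with total weight at most one. That is, $G_S=\E\xi\xi^T$ for a random $\xi\in\{\pm1\}^S\cup\{0\}$. Let $D=G_{[m],S}\,G_S^{-1}$, let $\chi$ be a uniform sign independent of $(\xi,g)$, and put
\[
g'=D\xi+\chi\,(g-Dg_S).
\]
Then $g'_S=\xi$ and $\E g'g'^T=DG_SD^T+(G-DG_SD^T)=G$. Since $G_S\succeq\epsilon I$ and $G-DG_SD^T\succeq0$, each row of $D$ has Euclidean norm at most $\epsilon^{-1/2}$. Hence $|g'_b|\leq B+(1+B)\sqrt{\ell/\epsilon}\leq1/\rho$ for all $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the polynomial of $\Lambda$. For a complex matrix $Z$, we also call the roots of $\lambda\mapsto p(Z-\lambda I)$ its eigenvalues. Take $B,\rho,G$ from Lemma~\ref{lem:trunc}, and put
\begin{gather*}
k=\ell+1,\qquad t=9B^2+18\Delta,\qquad N_0=(6m/k)^k,\\
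J=\big\lceil\sqrt{t/\epsilon}\,\log(N_0d)\big\rceil,\qquad Q=8J,\qquad M=49^Jd .
\end{gather*}
Note that $k\leq\log N_0\leq J$. By \eqref{eq:hyp}, there is a constant $C_1$ depending only on $\epsilon$ such that
\[
J\log\ell\leq(C_1/C)\,k\log n,\qquad \log(6/\rho)\leq C_1\log\ell .
\]
Moreover, \eqref{eq:hyp} gives $2\leq\ell\leq n^{1/C}$ and $m/\ell\leq n^{2/C}$. By choosing $C$ large, we may therefore assume that $n$ exceeds any given absolute constant and that
\begin{equation}\label{eq:sizes}
\max(m,\,Q+1)\leq n^{1/100},\qquad \max\big(N_0,\;3\cdot2^k49^J,\;(6/\rho)^Q\big)\leq n^{k/100}.
\end{equation}

\medskip\noindent\textbf{(1) A family of matrices.}
Fix a map $\pi:[n]\to[m]$ whose fibers all have size at least $n/(2m)$. For $\tau\in\mathbb{C}^n$, define
\[
Z(\tau)=I+\big(\tau_i\tau_jG_{\pi(i)\pi(j)}\big)_{i,j}^\circ .
\]
We need three properties.
\begin{enumerate}
\item[(Z1)] If $\tau\in[0,1]^n$, then $Z(\tau)\in\cE_n$, and its eigenvalues lie in $[-B^2,2nB^2]$.
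\item[(Z2)] If $\tau\in[0,1]^n$ and at most $\ell$ coordinates exceed $\rho$, then $Z(\tau)\in\CUT_n$.
\item[(Z3)] Suppose that all $|\tau_i|\leq3$, and that there are at most $k$ nonreal coordinates, lying in distinct fibers. Then all eigenvalues of $Z(\tau)$ have real part greater than $-t$.
\end{enumerate}
In (Z1), $Z(\tau)\in\cE_n$ because $G$ is positive semidefinite with diagonal at most one. Lemma~\ref{lem:cut}(a), with $u_i=\tau_ig_{\pi(i)}/B$, shows that $X=I+Z(\tau)^\circ/B^2$ lies in $\CUT_n$. By Lemma~\ref{lem:cut}(b), the eigenvalues of $X$ lie in $[0,2n]$. Now use $Z(\tau)=B^2X+(1-B^2)I$.

For (Z2), choose $S$ in Lemma~\ref{lem:trunc}(c) to contain $\pi(i)$ whenever $\tau_i>\rho$. Then apply Lemma~\ref{lem:cut}(a) with $u_i=\tau_ig'_{\pi(i)}$.

For (Z3), we have $\re Z(\tau)=I+Z(\re\tau)^\circ-Z(\im\tau)^\circ$, and so
\[
\re Z(\tau)+(t-1)I=\big(9B^2I+Z(\re\tau)^\circ\big)+\big(18\Delta I-Z(\im\tau)^\circ\big).
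\]
The first summand lies in $\cK_n$ by Lemma~\ref{lem:cut}(a), with $u_i=(\re\tau_i)g_{\pi(i)}/(3B)$. The entries of $Z(\im\tau)^\circ$ lie in $[-9,9]$, and each row has at most $\Delta$ nonzero entries. So the second summand lies in $\cK_n$ by Lemma~\ref{lem:cut}(c). If $\re\lambda\leq-t$, it follows that $\re(Z(\tau)-\lambda I)$ is interior to $\Lambda$. Then $p(Z(\tau)-\lambda I)\neq0$ by (H1).

\medskip\noindent\textbf{(2) A test function.}
Let $T_J$ be the Chebyshev polynomial of degree $J$, and put
\[
f(\lambda)=T_J(\mu)^2\quad\text{with}\quad\mu=\frac{2t-\lambda}{2t+\lambda},\qquad F(\tau)=\sum_jf\big(\lambda_j(Z(\tau))\big).
\]
By symmetry in the eigenvalues, $F$ is a rational function of $\tau$ whose denominator divides a power of $p(Z(\tau)+2tI)$. The function $f$ is nonnegative on $[-t,\infty)$, and
\begin{equation}\label{eq:f}
f\leq1\ \text{ on }[0,\infty),\qquad f>N_0d\ \text{ on }[-t,-\epsilon],\qquad |f(\lambda)|\leq49^J\ \text{ if }\re\lambda\geq-t .
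\end{equation}
Indeed, in the first case $\mu\in[-1,1]$. In the second, $\mu\geq1+\epsilon/t\geq\cosh\sqrt{\epsilon/t}$, so
\[
f\geq\tfrac14\exp\big(2J\sqrt{\epsilon/t}\big)\geq\tfrac14(N_0d)^2>N_0d.
\]
In the third, $|\mu|\leq3$, and the Chebyshev recurrence gives $|T_J(\mu)|\leq7^J$. In particular, $F$ has no pole and $|F|\leq M$ at every $\tau$ covered by (Z3).

We now approximate $F$ by a polynomial. Bernstein's theorem \cite[Theorem 8.2]{Tre} states that a function analytic and bounded by $M_0$ in the Bernstein ellipse of parameter $\varrho>1$ around an interval is within $2M_0\varrho^{-K}/(\varrho-1)$ of a polynomial of degree at most $K$ on that interval. Take the interval $[-B^2,2nB^2]$, $\varrho=\exp(n^{-1/2})$, and $K=\lfloor n^{2/3}\rfloor$. The ellipse extends to the left of $-B^2$ by
\[
B^2\big(n+\tfrac12\big)\big(\cosh(n^{-1/2})-1\big)\leq2B^2,
\]
so it lies in the half-plane $\re\lambda\geq-t$. Sum the approximating polynomial over the eigenvalues of $Z(\tau)$. Since $Z(\tau)$ is quadratic in $\tau$, this gives a polynomial $P(\tau)$ of degree at most $2K$. By (Z1) and $k\leq n^{1/100}$,
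\begin{equation}\label{eq:approx}
|F-P|\leq2M\sqrt n\,\exp(-K/\sqrt n)\leq Mn^{-k}\quad\text{and}\quad|P|\leq2M\qquad\text{on }[0,1]^n .
\end{equation}

\medskip\noindent\textbf{(3) Mixed differences at short vectors.}
Let $\Gamma=\{0,\rho/Q,2\rho/Q,\dots,\rho\}$. Choose $i_a\in\pi^{-1}(a)$ for each $a\in[m]$, and choose $\sigma\in\Gamma^n$, all uniformly and independently. For $y\in\mathbb{C}^m$, let $\Phi(y)=F(\tau)$, where $\tau_{i_a}=y_a$ for $a\in[m]$ and $\tau_i=\sigma_i$ for all other $i$. Write $\one_R$ for the indicator vector of $R\subseteq[m]$. For $S\subseteq[m]$ with $|S|=k$, let $S^-=\{a\in[m]:a<\min S\}$ and
\[
h_S(s)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,\Phi(\one_{S^-}+s\one_R).
\]
We claim that
\begin{equation}\label{eq:small}
\E\max_{s\in\Gamma}|h_S(s)|\leq d\,n^{-0.14k}.
\end{equation}

Condition on the vertices $i_a$ with $a\notin S$. In $P$, substitute $\tau_{i_a}=1$ for $a\in S^-$ and $\tau_{i_a}=0$ for the other $a\notin S$. Regard the result as a function of the remaining coordinates, each uniform on $\Gamma$, and take its Efron--Stein decomposition $\sum_UP_U$ \cite[Section 8.3]{OD}. The functions $P_U$ are orthogonal in $L^2$, and $P_U$ depends only on the coordinates in $U$. Also $P_U=0$ for $|U|>2K$, because no monomial of $P$ involves more than $2K$ variables.

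Let $\Omega=\{i_a:a\in S\}$ and $P'=\sum_{U\supseteq\Omega}P_U$. A fixed set of size at most $2K$ contains $\Omega$ with probability at most $(4Km/n)^k$. Hence
\[
\E_\Omega\lVert P'\rVert_{L^2}^2\leq4M^2(4Km/n)^k .
\]
Let $\Theta$ be the maximum of $|P'|$ when the coordinates in $\Omega$ range over $\Gamma$ and the others are given by $\sigma$. Bounding a maximum by a sum gives $\E_\sigma\Theta^2\leq(Q+1)^k\lVert P'\rVert_{L^2}^2$. So, by \eqref{eq:sizes},
\[
\E\,\Theta\leq2M\big(4Km(Q+1)/n\big)^{k/2}\leq2Mn^{-0.15k}.
\]
The alternating sum defining $h_S$ annihilates every $P_U$ with $U\not\supseteq\Omega$. Since $0\in\Gamma$, \eqref{eq:approx} gives $|h_S(s)|\leq2^k(\Theta+Mn^{-k})$ for all $s\in\Gamma$. The expectation of this bound is at most $3\cdot2^kMn^{-0.15k}$, and \eqref{eq:small} follows from \eqref{eq:sizes}.

There are at most $N_0\leq n^{0.01k}$ sets $S$. By Markov's inequality, with probability at least $1-n^{-k/10}\geq1-n^{-1/4}$,
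\begin{equation}\label{eq:event}
|h_S(s)|\leq d\,n^{-0.03k}\qquad\text{for all }|S|=k\text{ and all }s\in\Gamma .
\end{equation}
Fix an outcome for which \eqref{eq:event} holds.

\medskip\noindent\textbf{(4) Extrapolation to long vectors.}
By (Z3) and step (2), $h_S$ is holomorphic near the disc $|s|\leq3$ and bounded by $2^kM$ on it. Let $\tilde h$ be its interpolating polynomial of degree at most $Q$ on $\Gamma\subseteq[0,1]$. The absolute values of the Lagrange basis polynomials at $s=1$ sum to at most
\[
\sum_{j=0}^Q\frac{(Q/\rho)^Q}{j!\,(Q-j)!}=\frac{(2Q/\rho)^Q}{Q!}\leq(6/\rho)^Q .
\]
So $|\tilde h(1)|\leq d\,n^{-0.02k}\leq d/2$ by \eqref{eq:sizes} and \eqref{eq:event}. With $\omega(z)=\prod_{s\in\Gamma}(z-s)$, Hermite's remainder formula gives
\[
|h_S(1)-\tilde h(1)|=\bigg|\frac1{2\pi\ii}\oint_{|z|=3}\frac{\omega(1)\,h_S(z)}{\omega(z)(z-1)}\,\mathrm{d}z\bigg|\leq\frac{3\cdot2^kM}{2^{Q+2}}\leq\Big(\frac{98}{256}\Big)^Jd\leq\frac d2 ,
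\]
where we used $k\leq J$ and $Q=8J$. Thus $|h_S(1)|\leq d$ for every $S$ of size $k$.

\medskip\noindent\textbf{(5) Locating the eigenvalues.}
For $U\subseteq[m]$, let $\Phi_U=\sum_{R\subseteq U}(-1)^{|U\setminus R|}\Phi(\one_R)$. By M\"obius inversion, $\Phi(\one_{[m]})=\sum_U\Phi_U$. Group the sets $U$ with $|U|\geq k$ according to the set $S$ of their $k$ largest elements. The group of $S$ contributes $\sum_{U'\subseteq S^-}\Phi_{S\cup U'}=h_S(1)$. Therefore
\[
\Phi(\one_{[m]})=\sum_{|U|\leq\ell}\Phi_U+\sum_{|S|=k}h_S(1).
\]
For $|R|\leq\ell$, (Z2) and \eqref{eq:f} give $0\leq\Phi(\one_R)\leq d$. Hence
\[
\Phi(\one_{[m]})\leq2^kd\sum_{j=0}^k\binom mj\leq2^kd\,(3m/k)^k=N_0d .
\]
Let $\tau$ be the vector corresponding to $y=\one_{[m]}$. The eigenvalues of $Z(\tau)$ are real and greater than $-t$, so every term of $F(\tau)$ is nonnegative. By \eqref{eq:f}, no eigenvalue lies in $[-t,-\epsilon]$. It follows that
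\[
Z=\frac{Z(\tau)+\epsilon I}{1+\epsilon}\in\Lambda\cap\cE_n .
\]
For $a\neq b$, the entry $Z_{i_ai_b}=G_{ab}/(1+\epsilon)$ is within $4\epsilon$ of $Y_{ab}$.

Finally, compose the map $\pi$ with a uniformly random permutation of $[n]$. The tuple $(i_1,\dots,i_m)$ is then uniform, which gives the stated fraction.
\end{proof}

\subsection{The role of the assumptions}

\begin{example}
For an integer $\kappa\geq2$, the set $\cE_{n,\kappa}$ comes from a relaxation cone of degree $O(n^\kappa)$. For this cone, the conclusion of Theorem~\ref{thm:main} can hold for every $\epsilon$ only if $Y\in\cE_{m,\kappa}$. So positive semidefiniteness of $Y$ is necessary, and so are the local constraints of order $\kappa$. For fixed $\epsilon$ and $m$ and large $n$, the theorem shows that local constraints of order $O(\kappa^2\log^2\kappa)$ are sufficient.
\end{example}

\begin{example}
Hyperbolicity cannot be replaced by convexity. We use the familiar device of approximating a maximum by a sum of powers, as in \cite{Bar}. Let $0<\delta<1$, and let $\mathcal G$ be the set of multigraphs on $[n]$ with $s=\lceil2n/\delta^2\rceil$ edges. Let $q$ be the least even integer with $q\geq\delta^{-1}\log|\mathcal G|$, so that $q=O(\delta^{-3}n\log n)$. All cut matrices satisfy the convex polynomial inequality
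\[
\sum_{u\in\mathcal G}\big(\cut_u(Z)/\mc(u)\big)^q\leq|\mathcal G| .
\]
Suppose that $Z\in\cE_n$ satisfies it. Then $\cut_u(Z)\leq\exp(\delta)\mc(u)$ for all $u\in\mathcal G$. Given $w$, sample $s$ edges from the distribution $w/W$. By Hoeffding's inequality, some outcome $u$ has $|\cut_u(X)/s-\cut_w(X)/W|\leq\delta$ for $X=Z$ and for all cut matrices $X$. Hence $\cut_w(Z)\leq(1+O(\delta))\mc(w)$. So a single convex inequality of nearly linear degree, added to the SDP, gives a ratio close to one.
\end{example}

\section{Lower Bounds for Max-Cut}
In this section, we apply Theorem~\ref{thm:main}. We treat the ratio $\aGW$ first in matrix variables and then with arbitrary auxiliary variables. We finish with the ratio $16/17$.

Each application uses the following observation. Let $w$ be a weighted graph on $[m]$ with $\cut_w(Y)\geq\mc(w)$. Place it on the vertices $i_1,\dots,i_m$ supplied by Theorem~\ref{thm:main}. This does not change $\mc(w)$. Since $\cut_w(Y)\geq W/2$, the matrix $Z$ satisfies
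\begin{equation}\label{eq:value}
\cut_w(Z)\geq\cut_w(Y)-2\epsilon W\geq(1-4\epsilon)\cut_w(Y).
\end{equation}

\subsection{Formulations of polynomial rank}
We use the following known integrality gap.

\begin{theorem}[Khot--Saket \cite{KS}, Raghavendra--Steurer \cite{RS}]\label{thm:known}
For every $\delta>0$ and $\ell\geq2$, there are an integer $m$, a weighted graph $w$ on $[m]$, and $Y\in\cE_{m,\ell}$ such that $\mc(w)\leq(\aGW+\delta)\cut_w(Y)$.
\end{theorem}

\begin{lemma}\label{lem:gw}
Fix $\kappa\geq1$ and $0<\delta<1/10$. For all large $n$ and every relaxation cone $\Lambda\subseteq\V_n$ of degree at most $n^\kappa$, there are $w$ and $Z\in\Lambda\cap\cE_n$ with $\mc(w)\leq(\aGW+\delta)\cut_w(Z)$.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $\aGW+\delta/2\leq(1-4\epsilon)(\aGW+\delta)$, and take $C$ from Theorem~\ref{thm:main}. Next choose $\ell\geq2$ with $2C\kappa\log\ell\leq\sqrt\ell$. Then take $m,w,Y$ from Theorem~\ref{thm:known}, applied with $\delta/2$. As $\cut_w(Y)>\mc(w)$, we have $m>\ell$. With $d=n^\kappa$ and $\Delta\leq\ell$, the left side of \eqref{eq:hyp} is at most $\frac12\ell\log n$ plus a constant independent of $n$. So \eqref{eq:hyp} holds for large $n$, and \eqref{eq:value} gives the claim.
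\end{proof}

\begin{theorem}\label{thm:gw}
Fix $\kappa\geq0$ and $\delta>0$. For all large $n$, every formulation of Max-Cut on $n$ vertices in matrix variables with rank bound $r\leq n^\kappa$ has ratio at most $\aGW+\delta$.
\end{theorem}

\begin{proof}
We may assume that $\delta<1/10$. The cone in Corollary~\ref{cor:degree} has degree at most $4nr\leq n^{\kappa+2}$. Apply Lemma~\ref{lem:gw} to it.
\end{proof}

The constant $\aGW$ cannot be lowered, since the SDP formulation attains it with $r=1$.

\subsection{Formulations with auxiliary variables}
We now allow any encoding $\varphi$ and any dimension $N$. The point is that if the degree is below $n^{2-\eta}$, then the encoding is nearly quadratic on a small random set of vertices.

\begin{theorem}\label{thm:lift}
Fix $0<\eta<1$ and $\delta>0$. For all large $n$, every formulation of Max-Cut on $n$ vertices with $\deg p\leq n^{2-\eta}$ has ratio at most $\aGW+\delta$.
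\end{theorem}

\begin{proof}
We may assume that $\delta<1/10$. Expectations are over uniform $x\in\{\pm1\}^n$. Put $\bar\varphi(x)=(\varphi(x)+\varphi(-x))/2$ and $v=\E\bar\varphi$, and let $E$ be the span of the points $\bar\varphi(x)$. Then $v$ is interior to $\Lambda_+\cap E$ in $E$. By Lemma~\ref{lem:restrict}, $\Lambda_+\cap E$ is the cone of a polynomial of degree $d\leq n^{2-\eta}$, hyperbolic in direction $v$. Using its eigenvalues, define
\[
\tr z=\sum_j\lambda_j(z),\qquad\lVert z\rVert^2=\sum_j\lambda_j(z)^2\qquad(z\in E).
\]
The first is linear, and the second is a positive semidefinite quadratic form. We have $z+\lVert z\rVert v\in\Lambda_+$ for all $z\in E$, and $\lVert z\rVert\leq\tr z$ for $z\in\Lambda_+\cap E$.

Let $s=\lfloor n^{\eta/8}\rfloor$, and let $\chi(x)$ be the indicator of the event $\tr\bar\varphi(x)\leq s^3d$. Since $\E\tr\bar\varphi=d$, we have $\Pr(\chi=0)\leq s^{-3}$. Consider the Fourier expansion
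\[
\chi(x)\bar\varphi(x)=\sum_{U\subseteq[n]}b_U\,x^U,\qquad x^U=\prod_{i\in U}x_i .
\]
This function is even, so $b_U=0$ for odd $|U|$. Parseval's identity gives $\sum_U\lVert b_U\rVert^2\leq s^6d^2$. For a uniform $s$-subset $S\subseteq[n]$, the Cauchy--Schwarz inequality bounds the mean of $\sum_{U\subseteq S,\,|U|=j}\lVert b_U\rVert$ by
\[
\binom sj\binom nj^{-1/2}s^3d\leq(s^2/n)^{j/2}s^3d .
\]
Summing over $j\geq4$, we find a set $S$ of size $s$ with
\[
\sum_{U\subseteq S,\ |U|\geq4}\lVert b_U\rVert\leq\beta,\qquad\text{where}\quad\beta=2s^7d/n^2\leq2n^{-\eta/8}.
\]

Relabel the vertices so that $S=[s]$, and define $L:\V_s\to E$ by
\[
L(Z)=Z_{11}(b_\emptyset+\beta v)+\sum_{i<j\leq s}Z_{ij}\,b_{\{i,j\}} .
\]
For $y\in\{\pm1\}^s$,
\[
L(yy^T)=\E[\chi\bar\varphi\mid x_S=y]+\Big(\beta v-\sum_{U\subseteq S,\ |U|\geq4}b_U\,y^U\Big),
\]
and both summands lie in $\Lambda_+$. By Lemma~\ref{lem:restrict}, $L^{-1}(\Lambda_+)\subseteq\V_s$ is a relaxation cone of degree at most $n^2\leq s^{17/\eta}$. Lemma~\ref{lem:gw} gives a weighted graph $w$ on $S$ and $Z\in\cE_s$ such that $L(Z)\in\Lambda_+$ and $\mc(w)\leq(\aGW+\delta/2)\cut_w(Z)$.

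It remains to rescale $L(Z)$ so that it lies in $\cA$. Put
\[
\nu_0(x)=1+\sum_{i<j\leq s}Z_{ij}x_ix_j,\qquad\nu=\chi\nu_0+\beta .
\]
Then $L(Z)=\E[\nu\bar\varphi]$. Also $\E\nu_0=1$ and $\E[\nu_0\cut_w(xx^T)]=\cut_w(Z)$. Since $|\nu_0|\leq s^2$, we have $\E|\nu-\nu_0|\leq1/s+\beta=o(1)$. The point $z=L(Z)/\E\nu$ therefore lies in $\Lambda_+$. It is an affine combination of the points $\varphi(x)$, so it lies in $\cA$, and
\[
c_w(z)=\frac{\E[\nu\cut_w(xx^T)]}{\E\nu}=\cut_w(Z)+o(W).
\]
As $\cut_w(Z)\geq\mc(w)\geq W/2$, we get $\hp(w)\geq(1-o(1))\cut_w(Z)$. The error term depends only on $n$ and $\eta$, and the theorem follows.
\end{proof}

The range of Theorem~\ref{thm:lift} ends where the degree-four sum-of-squares relaxation appears, since its moment matrix has order about $n^2/2$.

\subsection{Formulations of stretched exponential rank}
To reach much larger ranks, we need a gap instance in which $\ell$ is proportional to $m$ and $Y$ is sparse. We build one from random parity equations, as in \cite{Gri,Sch}, and a variant of the gadgets in \cite{Has,HHMOW,TSSW}. We give the details because we need the sparsity.

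\begin{lemma}\label{lem:sparse}
For every $0<\delta<1/2$ there are $\gamma\in(0,1)$ and $A'$ such that the following holds for all large integers $v$. There are $m\in[v,A'v]$, a weighted graph $w$ on $[m]$, and $Y\in\cE_{m,\lfloor\gamma v\rfloor}$ with at most $A'$ nonzero entries in each row, such that $\mc(w)\leq(16/17+\delta)\cut_w(Y)$.
\end{lemma}

\begin{proof}
\textbf{(1) A system of equations.}
Let $A=\lceil\delta^{-2}\rceil$ and $\gamma=(262A)^{-2}$. We construct $M\leq Av$ equations $x_{i_1}x_{i_2}x_{i_3}x_{i_4}=b$ in $x\in\{\pm1\}^v$, each with four distinct variables, such that:
\begin{enumerate}
\item[(i)] in every nonempty family of at most $\gamma v$ equations, at least three variables occur exactly once;
\item[(ii)] every variable occurs in at most $65A$ equations;
\item[(iii)] every assignment satisfies between $(\frac12-\delta)M$ and $(\frac12+\delta)M$ equations.
\end{enumerate}
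Choose $Av$ independent uniform $4$-subsets of $[v]$. For $2\leq s\leq\gamma v$, the probability that some $s$ of them cover at most $u=\lfloor5s/2\rfloor$ variables is at most
\[
\binom{Av}s\binom vu\Big(\frac uv\Big)^{4s}\leq\big(131A\sqrt{s/v}\big)^s\leq2^{-s}.
\]
For fixed $s$ the middle term tends to zero, so the sum over $s$ is $o(1)$. If $s$ sets cover more than $5s/2$ variables, then more than $s$ variables occur exactly once. This gives (i) with probability $1-o(1)$, the case of one equation being clear.

Each set meets at most $16A$ others in expectation. Delete the sets that meet more than $64A$ others, which gives (ii). By two applications of Markov's inequality, $M\geq Av/2$ sets remain with probability at least $1/2$. Fix such an outcome satisfying (i), and choose the right sides uniformly. By Hoeffding's inequality, (iii) fails with probability at most $2^{v+1}\exp(-2\delta^2M)<1$.

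\medskip\noindent\textbf{(2) The graph and the matrix.}
For $b=\pm1$, let $H_b=(\one\one^T-2I_4)\diag(1,1,1,b)$. This sign matrix has four negative entries if $b=1$, and six if $b=-1$. For $z\in\{\pm1\}^4$, a direct check shows that
\begin{equation}\label{eq:gadget}
H_bz\in\{\pm2\}^4\ \text{ if }z_1z_2z_3z_4=b,\qquad\lVert H_bz\rVert_1=4\ \text{ otherwise}.
\end{equation}
Let $e_1,\dots,e_v$ be the standard basis of $\R^v$. For each variable $i$, create vertices $(i,1)$ and $(i,-1)$, with vectors $e_i$ and $-e_i$. For each equation and each $j\in[4]$, create a vertex with the unit vector
\[
-\frac12\sum_{a=1}^4H_b[j,a]\,e_{i_a},
\]
and join it to $(i_a,H_b[j,a])$ with weight one for each $a\in[4]$. Whenever $H_b[j,a]=-1$, also add weight one between $(i_a,1)$ and $(i_a,-1)$. Let $W_0$ be the total weight added in this last way. By (iii), applied to the all-ones assignment, $W_0\leq(5+2\delta)M$.

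Let $Y$ be the Gram matrix of the $m=2v+4M$ vectors. By (ii), each row has $O(A)$ nonzero entries. Each of the $16M$ edges of the first kind joins vectors with inner product $-1/2$, so $\cut_w(Y)=12M+W_0$.

\medskip\noindent\textbf{(3) The local constraints.}
A set of at most $\gamma v$ vertices involves at most $\gamma v$ equations. By (i), their incidence vectors are linearly independent over $\mathbb{F}_2$, and their span contains no vector of weight two. So these equations are solvable, and a uniform solution $x$ has $\E xx^T=I$. By \eqref{eq:gadget}, $\langle y,x\rangle=\pm1$ for the vector $y$ of each chosen vertex. Since $\E\langle y,x\rangle\langle y',x\rangle=\langle y,y'\rangle$, the corresponding submatrix of $Y$ is an average of cut matrices.

\medskip\noindent\textbf{(4) The maximum cut.}
The weight between $(i,1)$ and $(i,-1)$ equals the total weight of the other edges at $(i,-1)$. So some maximum cut separates every such pair, say with $(i,\pm1)$ on side $\pm x_i$. For an equation, let $z=(x_{i_1},\dots,x_{i_4})$. Its four vertices, placed optimally, cut $8+\lVert H_bz\rVert_1/2$ edges. This is $12$ if the equation holds and $10$ otherwise. By (iii),
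\[
\frac{\mc(w)}{\cut_w(Y)}\leq\frac{(11+2\delta)M+W_0}{12M+W_0}\leq\frac{16+4\delta}{17+2\delta}\leq\frac{16}{17}+\delta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exp}
For every $\delta>0$ there is $c>0$ such that, for all large $n$, every formulation of Max-Cut on $n$ vertices in matrix variables with rank bound $r\leq\exp(n^c)$ has ratio at most $16/17+\delta$.
\end{theorem}

\begin{proof}
We may assume that $\delta<1/17$. Choose $\epsilon>0$ with $16/17+\delta/2\leq(1-4\epsilon)(16/17+\delta)$. Apply Lemma~\ref{lem:sparse} with $\delta/2$ and $v=\lfloor n^c\rfloor$, and put $\ell=\lfloor\gamma v\rfloor$. The cone in Corollary~\ref{cor:degree} has degree at most $d=4n\exp(n^c)$, and $\log d\leq2v$ for large $n$. The quantities $\Delta$, $m/\ell$, and $(\log d)/\ell$ are thus bounded in terms of $\delta$ alone. So the left side of \eqref{eq:hyp} is at most
\[
C'\ell\log\ell\leq C'c\,\ell\log n,
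\]
where $C'$ depends only on $\delta$. Take $c=1/C'$, and apply Theorem~\ref{thm:main} and \eqref{eq:value}.
\end{proof}

\section{Conclusion}
We compared hyperbolicity cones that contain the cut matrices with the SDP relaxation under local constraints. Among rank-constrained hyperbolic formulations of Max-Cut in matrix variables with polynomial rank bound, the best asymptotic ratio is exactly $\aGW$, and the determinant attains it with rank one. In the same variables, any fixed ratio above $16/17$ requires rank $\exp(n^{\Omega(1)})$.

With arbitrary auxiliary variables, we proved that $\aGW$ is optimal up to degree $n^{2-\eta}$ for every fixed $\eta>0$. Our argument does not decide whether this remains true for every polynomial degree.

\end{document}
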